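# A scheme-independent coarse-grid operator for parallel-in-time solution of dissipative discretizations of hyperbolic systems

Claude

*Autonomous unpublished manuscript*

**Summary.** Effective coarse-grid operators for multigrid-reduction-in-time (MGRIT) on hyperbolic problems are usually obtained by matching the truncation error of the fine-grid scheme. We prove that mesh-independent convergence does not require such matching. We consider linear schemes that are dissipative of order $2r$ and weakly accurate of order $2r-1$. The exact flow, composed with a sufficiently strong low-pass filter, gives one convergence factor below one for all such schemes with given constants, uniformly in the mesh size and the coarsening factor. On periodic domains with quasi-uniform unstructured meshes and $\Delta t\simeq\Delta x$, the class includes stabilized discontinuous Galerkin methods of every degree for symmetric hyperbolic systems with smooth coefficients. It also includes Taylor–Hood/Radau discretizations of constant-coefficient incompressible elasticity with velocity degree at least $r$. If the principal symbol is constant in space and time, or smoothly diagonalizable, the coarse problem can be solved with Fourier modes or wave packets. For fixed final time and tolerance, the resulting solver needs a constant multiple of the work of sequential time stepping, set-up included. Its critical path contains polylogarithmically many time steps and other operations.

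## 1 Introduction

Parareal [1] and MGRIT [2] obtain parallelism in time by correcting concurrent fine-grid integrations with a coarse-grid time stepper. Their two-level convergence is governed by how well the coarse operator approximates a product of fine steps, relative to the damping present [3, 4]. For hyperbolic problems there is little damping, and small phase errors destroy convergence [5]. De Sterck, Friedhoff, Howse and MacLachlan [6] examined this with three mode analysis tools, for upwind advection and for Taylor–Hood incompressible elasticity. They traced the difficulty to smooth, nonconstant spatial modes, and left its cure open.

Later work connected these modes [7] with the characteristic components of steady advection, for which Yavneh [8] had proposed matching the truncation errors of the two grids. Coarse operators for scalar advection have since been obtained by fitting Fourier symbols [9] and by adding truncation-error corrections to a semi-Lagrangian step [10, 11]. Systems in one space dimension have been reduced to scalar problems by block preconditioning [12]. The evidence for these methods is numerical, supported by Fourier analysis for constant coefficients. They also need the leading truncation error of the fine scheme, which has no usable form on an unstructured mesh. Diagonalization in time, reviewed in [13], takes another route and leaves a family of complex-shifted spatial problems to be solved.

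This paper shows that the *order* of the numerical dissipation is enough. There are two main results.

- **Convergence (Theorem 1).** Suppose the fine scheme satisfies an operator form of Kreiss's conditions [14]: dissipation of order $2r$ and accuracy of order $2r-1$. Then MGRIT converges uniformly with a coarse operator built from the differential equation and a filter. The filter depends on the scheme only through $r$, the time step and one sufficiently large constant. No commutativity or normality is assumed, and the fine scheme may change at every step.
- **Complexity (Theorem 2).** For the periodic model problems of Section 2, with constant or smoothly diagonalizable principal symbol, the iteration can be implemented with linear work and polylogarithmic depth. Fine steps are treated as black boxes. This covers discontinuous Galerkin (DG) methods of any degree on unstructured meshes, in any dimension, with coefficients varying smoothly in space and time.

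We know of no earlier proof of either property for high-order discretizations of multidimensional systems on unstructured meshes.

The main observation is that, in the frame moving with the exact flow, such a scheme is a uniformly parabolic recurrence with rough coefficients. This structure survives every coarsening in time, and any sufficiently more dissipative recurrence preconditions it.

Several ingredients are borrowed. Preconditioning by a comparable operator is the idea behind the theory of equivalent operators [15]. Haut and Wingate [16] used the frame of an exact linear flow in Parareal. Our wave-packet approximation of the flow is a version of Smith's parametrix [17]; see [18] for systems and [19] for large time steps with wave atoms.

Section 2 presents the model problems and Section 3 the algorithm. Section 4 contains the convergence analysis, whose hypotheses are verified in Section 5. Section 6 treats the cost, and Section 7 lists what remains open.

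## 2 Model problems

We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with time step $h=T/N_t\le1$, time points $t_n=nh$ and a fixed integer $r\ge1$. Meshes consist of simplices or parallelepipeds. They are conforming and shape-regular, with element diameters comparable to $h$. Constants $c,C>0$ are independent of $h$ and of the coarsening factor $m$. We write $D=-i\nabla$.

Each problem provides a Hilbert space $\mathcal H$, a unitary evolution $U(t,s)$ and a self-adjoint operator $\Lambda$ with $hI\le\Lambda\le I$. For $1\le m\le1/h$, put
$$\Lambda_m=\min\{1,m\Lambda\},\qquad |w|_m^2=\langle\Lambda_mw,w\rangle .$$
We require
$$|U(t,s)w|_1\le C_U|w|_1\qquad\text{for }|t-s|\le1.\tag{1}$$
Each time-stepping operator $\Phi_n$ is extended to $\mathcal H$ by first projecting orthogonally onto its discrete space.

### 2.1 Symmetric hyperbolic systems

Consider
$$\mathcal Pu:=\partial_tu+\sum_{i=1}^dA_i(t,x)\partial_iu+B(t,x)u=f,\tag{2}$$
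with $C^\infty$ coefficients and Hermitian $q\times q$ matrices $A_i$. The principal symbol is $A(t,x,\xi)=\sum_iA_i\xi_i$. Take
$$\mathcal H=L^2(\mathbb T^d)^q,\qquad\Lambda=\min\{1,\;h+(h|D|)^{2r}\}.$$
Let $U$ be the solution operator with $B$ replaced by $\frac12\sum_i\partial_iA_i$. It is unitary and bounded on every $H^s$. It differs from the solution operator of (2) by $O(|t-s|)$ in norm.

If an operator $R$ has norm at most $M$ on both $L^2$ and $H^r$, then
$$|Rw|_m\le CM|w|_m.\tag{3}$$
To see this, split $w$ by frequency. Where $\Lambda_m=1$, use $|Rw|_m\le\|Rw\|$. On the remaining part, $|w|_m^2$ is comparable to $mh\|w\|^2+mh^{2r}\|w\|_{H^r}^2$, and this expression bounds $|\cdot|_m^2$ for every function. In particular, (1) holds.

*Discontinuous Galerkin methods.* Choose a mesh for each slab $Q=I\times\mathbb T^d$, where $I=(t_{n-1},t_n)$. Let $\mathcal V$ consist of the functions that, on each prism $I\times K$, have degree less than $r$ in $t$ and total degree less than $r$ in $x$.

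On a face $e$ with normal $\mathbf n$ pointing from $K^-$ to $K^+$, write $[u]=u^--u^+$, $\{u\}=(u^-+u^+)/2$ and $A_{\mathbf n}=A(t,x,\mathbf n)$. Let $u_{\rm in}$ and $u_{\rm out}$ be the traces at the two ends of $I$. Define
$$\mathcal B(u,v)=\sum_K\int_{I\times K}\mathcal Pu\cdot\bar v-\sum_e\int_{I\times e}A_{\mathbf n}[u]\cdot\{\bar v\}+s(u,v)+\langle u_{\rm in},v_{\rm in}\rangle,$$
$$s(u,v)=\sum_e\int_{I\times e}\Big(\tfrac12|A_{\mathbf n}|[u]\cdot[\bar v]+\varpi_e\sum_{l<r}h^{2l}[\partial_{\mathbf n}^lu]\cdot[\partial_{\mathbf n}^l\bar v]\Big),\qquad0\le\varpi_e\le C.$$
Then $\Phi_nw=u_{\rm out}$, where $u\in\mathcal V$ solves $\mathcal B(u,v)=\langle w,v_{\rm in}\rangle$ for all $v\in\mathcal V$. We assume that, on each face,
$$\varpi_e\ge c\qquad\text{or}\qquad\|A_{\mathbf n}^{-1}\|\le C\ \text{ on }I\times e.\tag{4}$$
Thus plain upwind DG is allowed when the faces are uniformly noncharacteristic. Systems with a zero wave speed need the penalty. The implicit upwind scheme of [6] is the case $r=d=q=1$, $\varpi_e=0$.

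*Finite differences.* For constant $A_i$ and $B=0$, we also consider explicit or implicit one-step schemes whose Fourier symbols satisfy Kreiss's conditions on $[-\pi,\pi]^d$,
$$\|\widetilde\Phi_\theta\|^2\le1-c|\theta|^{2r},\qquad\|\widetilde\Phi_\theta-e^{-i(h/\Delta x)A(\theta)}\|\le C|\theta|^{2r}.\tag{5}$$
Grid functions are identified with their trigonometric interpolants.

### 2.2 Incompressible linear elasticity

For $d=2,3$ and constants $\varrho,\mu>0$, consider
$$u_t=v,\qquad\varrho v_t=\mu\Delta u-\nabla p,\qquad\nabla\cdot u=\nabla\cdot v=0.$$
Let $\mathcal H$ be the space of mean-zero pairs $(u,v)$ with squared norm $\mu\|\nabla u\|^2+\varrho\|v\|^2$, and let $X$ be its divergence-free subspace. On $X$, the generator $L(u,v)=(v,\mu\Delta u/\varrho)$ is skew-adjoint. Put
$$U(t,s)=e^{(t-s)L},\qquad\Lambda=\min\{1,\;h+(h|D|)^{2r}\}\qquad\text{on }X,$$
and let both be the identity on $X^\perp$. These are commuting Fourier multipliers, so (1) holds.

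Take an inf-sup stable Taylor–Hood pair with velocity degree at least $\max\{r,2\}$. Let $V_h$ be its space of mean-zero, discretely divergence-free velocities. Let $Q_h$ be the orthogonal projection onto $V_h\times V_h$, and let $L_h$ be the Galerkin generator there. We use
$$\Phi=R(hL_h)Q_h,$$
where $R$ is the stability function of the $r$-stage Radau IIA method. For $r=1$ and $Q2$–$Q1$ elements, this is the periodic version of the scheme in [6], acting on discretely divergence-free data.

## 3 Parallel-in-time methods

### 3.1 MGRIT with F-relaxation

The discrete problem is
$$u_0=g_0,\qquad u_n=\Phi_nu_{n-1}+g_n,\quad1\le n\le N_t,\tag{6}$$
with data $g_n$ in the discrete spaces. We assume that $m$ divides $N_t$; otherwise, fewer than $m$ final steps are taken sequentially. Set
$$\tau=mh,\quad T_j=j\tau,\quad N_T=N_t/m,\quad U_j=U(T_{j+1},T_j),\quad\Theta_j=\Phi_{(j+1)m}\cdots\Phi_{jm+1}.$$
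Let $\bar g_{j+1}$ be the forcing accumulated over the $j$th coarse interval. Given coarse operators $\Psi_j$, Parareal, or two-level MGRIT with F-relaxation, updates the values at the C-points $T_j$ by
$$u^{k+1}_{j+1}=\Theta_ju_j^k+\bar g_{j+1}+\Psi_j(u_j^{k+1}-u_j^k),\qquad u_0^k=g_0.\tag{7}$$
The errors $e_j^k=u_j^k-u_{jm}$ satisfy $e_0^k=0$ and
$$e^{k+1}_{j+1}=\Psi_je_j^{k+1}+(\Theta_j-\Psi_j)e_j^k.\tag{8}$$

### 3.2 The coarse-grid operator

Our basic choice is
$$\Psi_j=U_jF,\qquad F=\max\{0,\;I-\kappa\Lambda_m\},\qquad\kappa\ge1.\tag{9}$$
It is motivated by mode analysis. For scalar symbols, the local Fourier analysis (LFA) convergence factor is [3, 7]
$$|\widetilde\Phi_\theta^m-\widetilde\Psi_\theta|\,/\,(1-|\widetilde\Psi_\theta|).\tag{10}$$
Suppose a fine step multiplies the exact flow by $1-\zeta|\theta|^{2r}$, and a coarse step multiplies it by $1-\kappa m|\theta|^{2r}$. Then (10) tends to $|1-\zeta/\kappa|$ as $\theta\to0$, a ratio of the type found in [7, 8]. Matching takes $\kappa=\zeta$. However, one large $\kappa$ keeps this limit below one for all $\zeta$ in a compact subset of the open right half-plane. Section 4 proves an operator version of this observation.

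To allow inexact flows, we use a larger class of coarse operators.

**Definition 1.** Let $\kappa_0>0$ and $\kappa_1\ge1$. The operators $\Psi_j$ are $(\kappa_0,\kappa_1)$-*admissible* if there are self-adjoint $F_j\ge0$ such that $W_j=I-F_j$ is positive definite and
$$\|\Psi_j-U_jF_j\|\le\kappa_1\tau,\qquad W_j\le\kappa_1\Lambda_m,\qquad W_j^{-1}\le I+(\kappa_0\Lambda_m)^{-1}.$$

The choice (9) is $(\kappa,\kappa)$-admissible.

## 4 Convergence analysis

**Definition 2.** A scheme is *dissipation-dominated*, with constants $a,b>0$ and $\beta\ge0$, if for all $n$ and all $w,w'\in\mathcal H$,
$$\|\Phi_nw\|^2+a|w|_1^2\le(1+\beta h)\|w\|^2,\tag{D}$$
$$|\langle(\Phi_n-U(t_n,t_{n-1}))w,w'\rangle|\le b\,|w|_1|w'|_1.\tag{A}$$

Condition (A) asks for a local error of order $h^{2r}$ only against smooth test functions. This weak form is what makes it valid on unstructured meshes.

### 4.1 Coarsening preserves the two conditions

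**Lemma 1.** *Assume (1), (D), (A) and $\tau\le1$. There are operators $Z_j$ with $\|\Theta_j-U_jZ_j\|\le C\tau$ and*
$$\|Z_jw\|^2+a_*|w|_m^2\le\|w\|^2,\qquad|\langle(I-Z_j)w,w'\rangle|\le b_*|w|_m|w'|_m.\tag{11}$$
*The constants $a_*\in(0,1]$, $b_*$ and $C$ depend only on $a,b,\beta,C_U$.*

*Proof.* Divide each $\Phi_n$ by $(1+\beta h)^{1/2}$. This changes $\Phi_n$ by $O(h)$ and $\Theta_j$ by $O(\tau)$. Since $\Lambda\ge hI$, we may therefore assume $\beta=0$, with new constants $a,b$.

Put $V_n=U(T_j+nh,T_j)$ and $I-Y_n=V_n^*\Phi_{jm+n}V_{n-1}$. By (1), after changing $a,b$ again,
$$\|(I-Y_n)w\|^2+a|w|_1^2\le\|w\|^2,\qquad|\langle Y_nw,w'\rangle|\le b|w|_1|w'|_1.$$
Let $w_0=w$, $w_n=(I-Y_n)w_{n-1}$ and $Zw=w_m$, so that $\Theta_j=U_jZ$. The seminorm $\delta(w)=(\|w\|^2-\|Zw\|^2)^{1/2}$ satisfies
$$a\sum_{n<m}|w_n|_1^2\le\delta(w)^2.\tag{12}$$
Hence some $n<m$ has $|w_n|_m^2\le m|w_n|_1^2\le\delta(w)^2/a$. Moreover, for every $i$,
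$$|w_{i-1}|_m^2-|w_i|_m^2\le2\operatorname{Re}\langle Y_iw_{i-1},\Lambda_mw_{i-1}\rangle\le2b|w_{i-1}|_1^2.$$
Summing over $i\le n$ gives $|w|_m^2\le(1+2b)\delta(w)^2/a$. This is the first inequality in (11).

For the second, let $\mathcal H_0$ be the spectral subspace on which $m\Lambda\le1$. For $w'\in\mathcal H_0$ we have $\sqrt m\,|w'|_1=|w'|_m$, so (12) gives
$$|\langle(I-Z)w,w'\rangle|\le b\sum_{n<m}|w_n|_1|w'|_1\le ba^{-1/2}\delta(w)|w'|_m.\tag{13}$$
Now use the identity
$$\delta(w)^2+\|(I-Z)w\|^2=2\operatorname{Re}\langle(I-Z)w,w\rangle.\tag{14}$$
Together with (13), it shows that
$$\delta(w)+\|(I-Z)w\|\le C|w|_m$$
for $w\in\mathcal H_0$. The same bound holds on $\mathcal H_0^\perp$, where $|w|_m=\|w\|$, and hence on all of $\mathcal H$. Finally, split $w'$ into its two components. Apply (13) to the one in $\mathcal H_0$ and Cauchy–Schwarz to the other. ∎

### 4.2 Uniform convergence

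Write $\|w\|_W^2=\langle Ww,w\rangle$ and $\kappa_*=2b_*^2/a_*$.

**Lemma 2.** *Let $Z$ satisfy (11), and let $F,W$ be as in Definition 1 with $\kappa_0\ge\kappa_*$. Put $\rho^2=1-a_*/(2\kappa_1)$. Then, for all $x,y\in\mathcal H$,*
$$\|Fx+(Z-F)y\|^2\le\|x\|^2-\|x\|_W^2+\rho^2\|y\|_W^2.$$

*Proof.* Let $Y=I-Z$ and $\tilde y=y-W^{-1}Yy$. Then $Fx+(Z-F)y=Fx+W\tilde y$. The row operator $[F^{1/2},W^{1/2}]$ has norm one, because $F+W=I$. Therefore
$$\|Fx+W\tilde y\|^2\le\langle Fx,x\rangle+\|\tilde y\|_W^2=\|x\|^2-\|x\|_W^2+\|\tilde y\|_W^2.$$
By admissibility, (14) and (11),
$$\begin{aligned}\|\tilde y\|_W^2&\le\|y\|_W^2-2\operatorname{Re}\langle Yy,y\rangle+\|Yy\|^2+\kappa_0^{-1}\|\Lambda_m^{-1/2}Yy\|^2\\&\le\|y\|_W^2-(a_*-b_*^2/\kappa_0)|y|_m^2\;\le\;\rho^2\|y\|_W^2.\qquad\blacksquare\end{aligned}$$

For a coarse-grid function $e$, define
$$\|e\|_*^2=\sum_{j<N_T}|e_j|_m^2.$$
This is at most the squared $\ell^2$ norm of $e$ over the C-points.

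**Theorem 1.** *Assume (1), and let the fine scheme be dissipation-dominated. Let $1\le m\le1/h$, and let the coarse operators be $(\kappa_0,\kappa_1)$-admissible with $\kappa_0\ge\kappa_*$. Then, for every $k\ge1$,*
$$\max_j\|e_j^k\|+\|e^k\|_*\le Ce^{CT}\rho^k\|e^0\|_*,\qquad\rho=\Big(1-\frac{a_*}{2\kappa_1}\Big)^{1/2}<1.$$
*If $u_j^0=0$ for $j\ge1$, then $\|e^0\|_*\le Ce^{CT}\sum_n\|g_n\|$. All constants depend only on $a,b,\beta,C_U,\kappa_1$.*

*Proof.* Put $x_j=e_j^{k+1}$ and $y_j=e_j^k$. By (8), Lemma 1 and admissibility,
$$\|x_{j+1}-U_j(F_jx_j+(Z_j-F_j)y_j)\|\le C\tau(\|x_j\|+\|y_j\|).$$
Lemma 2 then gives, for some constant $\gamma$,
$$\|x_{j+1}\|^2\le\|x_j\|^2-\|x_j\|_{W_j}^2+\rho^2\|y_j\|_{W_j}^2+\gamma\tau(\|x_j\|^2+\|y_j\|^2).$$
Set $q_j(w)=\|w\|_{W_j}^2+2\gamma\tau\|w\|^2$. Since $\rho^2\ge1/2$,
$$\|x_{j+1}\|^2+q_j(x_j)\le(1+3\gamma\tau)\|x_j\|^2+\rho^2q_j(y_j).$$
Multiply by $\omega_{j+1}$, where $\omega_j=(1+3\gamma\tau)^{-j}$, and sum. As $x_0=0$, for every $l\le N_T$,
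$$\omega_l\|x_l\|^2+\sum_{j<l}\omega_{j+1}q_j(x_j)\le\rho^2\sum_{j<l}\omega_{j+1}q_j(y_j).\tag{15}$$
Thus the norm $(\sum_{j<N_T}\omega_{j+1}q_j(e_j))^{1/2}$ contracts by $\rho$ in each iteration, and it controls the maximum norm of the next error.

Admissibility and $\tau I\le\Lambda_m\le I$ imply $c|w|_m^2\le q_j(w)\le C|w|_m^2$. Also $e^{-3\gamma T}\le\omega_j\le1$. This proves the first claim.

For the second, Lemma 1 gives $\|\Theta_jw\|^2+a_*|w|_m^2\le(1+C\tau)\|w\|^2$. By summation, an unforced solution started from $w$ at any C-point has $\|\cdot\|_*$ norm at most $Ce^{CT}\|w\|$. Superpose these solutions and use $\sum_j\|\bar g_j\|\le C\sum_n\|g_n\|$. ∎

**Remark 1.** The norm in (15) does not involve $\Theta_j$, so the fine operators may change between iterations. The contraction estimate therefore holds for nonlinear steps $\mathcal N_n$ with $\mathcal N_n(u)-\mathcal N_n(v)=\Phi_n[u,v](u-v)$, provided the linear operators $\Phi_n[u,v]$ satisfy (D) and (A) uniformly. An example is $\mathcal N_n(u)=\Phi_n(u+hf(u))$, with $f$ globally Lipschitz on $\mathcal H$.

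**Remark 2.** In the sense of scalar LFA, the class cannot be enlarged. Fix $m$, and take two continuous symbols $\widetilde\Phi,\widetilde\Phi'$ that equal one at $\theta=0$. Suppose one stable coarse symbol makes (10) at most $\rho<1$ for both. By the triangle inequality, $1-|\widetilde\Phi|^m$ and $1-|\widetilde\Phi'|^m$ both lie between $(1-\rho)(1-|\widetilde\Psi|)$ and $(1+\rho)(1-|\widetilde\Psi|)$. Also
$$|\widetilde\Phi^m-(\widetilde\Phi')^m|\le2\rho(1-|\widetilde\Psi|).$$
Hence, if one symbol satisfies (5), so does the other.

## 5 Verifying the conditions for the model problems

For finite differences, (5) implies (D) and (A) by Parseval's identity. We now treat the two finite element families.

### 5.1 Discontinuous Galerkin methods

**Proposition 1.** *Under (4) and for small $h$, the DG scheme is well defined and dissipation-dominated, uniformly over the meshes of Section 2.*

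We test with the streamline derivative, as in [20]. Noncharacteristic meshes were used for error analysis in [21].

*Proof.* With derivatives taken on each prism, define
$$N(v)^2=\sum_{|\alpha|\le r}h^{2|\alpha|-1}\|\partial_{t,x}^\alpha v\|_Q^2.$$
Trace inequalities give $|\mathcal B(v,v')|\le CN(v)N(v')$ and $\|v_{\rm in}\|+\|v_{\rm out}\|\le CN(v)$. On $\mathcal V$, inverse inequalities give $N(v)\simeq h^{-1/2}\|v\|_Q$.

*Stability.* Suppose $u\in\mathcal V$ satisfies $\mathcal B(u,v)=\langle w,v_{\rm in}\rangle+\ell(v)$ on $\mathcal V$, where $|\ell(v)|\le\epsilon N(v)$. Put
$$\mathcal J^2=\|u_{\rm in}-w\|^2+2s(u,u).$$
Testing with $u$ and integrating by parts yields
$$\|u_{\rm out}\|^2+\mathcal J^2\le\|w\|^2+2\epsilon N(u)+ChN(u)^2.\tag{16}$$
Let $\mathcal P_0$ be $\mathcal P$ with $B$ dropped and the $A_i$ frozen on each prism. Then $\mathcal P_0u\in\mathcal V$ and $\|(\mathcal P-\mathcal P_0)u\|_Q\le C\|u\|_Q$. Test with $v=\mathcal P_0u$. Apart from the volume integral, the terms sum to at most $C(\mathcal J+\epsilon)N(v)$ in modulus. Hence
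$$h^{1/2}\|\mathcal Pu\|_Q\le C(\mathcal J+\epsilon+hN(u)).\tag{17}$$
Integrating $\operatorname{Re}(\mathcal Pu\cdot\bar u)$ up to any time $t\in I$ now gives
$$\|u(t)\|^2\le\|u_{\rm in}\|^2+C(\mathcal J+\epsilon+hN(u))N(u).$$
For small $h$, it follows that $N(u)\le C(\|w\|+\mathcal J+\epsilon)$. Combining this with (16),
$$N(u)+\mathcal J\le C(\|w\|+\epsilon).\tag{18}$$
In particular, the scheme is uniquely solvable.

*Condition (D).* Take $\ell=0$. By (16) and (18), it suffices to show that $|w|_1^2\le C(\mathcal J^2+h\|w\|^2)$.

Let $p_e$ be the difference of the two polynomials meeting at $e$, extended to a neighbourhood of size $O(h)$. We claim that
$$\Sigma^2:=\sum_e\sum_{l<r}h^{2l}\|\partial_{\mathbf n}^lp_e\|_{I\times e}^2\le C(\mathcal J^2+h^2\|w\|^2).$$
Faces with $\varpi_e\ge c$ are controlled by $s(u,u)$. On the other faces, the upwind term controls $l=0$. Let $\mathcal P_e$ be the principal part of $\mathcal P$, frozen at a point of $I\times e$. Then
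$$\partial_{\mathbf n}^{l+1}p_e=A_{\mathbf n}^{-1}\big(\partial_{\mathbf n}^l\mathcal P_ep_e-\mathcal P_{\rm tan}\partial_{\mathbf n}^lp_e\big),$$
where $\mathcal P_{\rm tan}$ differentiates only along $I\times e$. Equivalence of norms on polynomials gives
$$\sum_e\|\mathcal P_ep_e\|^2\le C(\|\mathcal Pu\|_Q^2+\|u\|_Q^2).$$
Induction on $l$, inverse inequalities and (17) prove the claim.

Let $\varphi_K$ be a smooth partition of unity, obtained by mollifying the element indicators at scale $ch$. Let $u_K$ be the polynomial of $u_{\rm in}$ on $K$, and set $z=\sum_K\varphi_Ku_K$. On an element $K'$,
$$z-u_{K'}=\sum_K\varphi_K(u_K-u_{K'}).$$
Each difference that occurs is a signed sum of boundedly many $p_e(t_{n-1},\cdot)$. Each $p_e$ is determined by its first $r$ normal traces, and derivatives of order $r$ annihilate $u_{K'}$. Scaling therefore gives
$$\|z-u_{\rm in}\|+h^r\||D|^rz\|\le C\Sigma.$$
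The required bound follows from
$$|w|_1\le\|w-z\|+h^{1/2}\|z\|+h^r\||D|^rz\|.$$

*Condition (A).* Let $\widetilde U$ be the solution operator of (2) over $I$. It differs from $U(t_n,t_{n-1})$ by $O(h)$, so it suffices to bound
$$E(w,w')=\langle(\widetilde U-\Phi_n)w,w'\rangle.$$
Let $u$ and $u_h$ be the exact and discrete solutions with initial value $w$. Let $z$ solve the adjoint equation with final value $w'$.

If $w\in H^r$, then $\|u\|_{H^r(Q)}\le Ch^{1/2}\|w\|_{H^r}$. By the Bramble–Hilbert lemma, some $u_I\in\mathcal V$ has $N(u-u_I)\le Ch^r\|w\|_{H^r}$. Consistency gives $\mathcal B(u-u_h,v)=0$ on $\mathcal V$. Applying (18) to $u_h-u_I$ yields $N(u-u_h)\le Ch^r\|w\|_{H^r}$, and hence
$$|E|\le Ch^r\|w\|_{H^r}\|w'\|.$$

If $w'\in H^r$, choose $z_I$ in the same way. Integration by parts gives $\mathcal B(v,z)=\langle v_{\rm out},w'\rangle$. Thus
$$E=\langle w,(z-z_I)_{\rm in}\rangle-\mathcal B(u_h,z-z_I),\qquad|E|\le Ch^r\|w\|\|w'\|_{H^r}.$$

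If both belong to $H^r$, then
$$E=\mathcal B(u-u_h,z-z_I),\qquad|E|\le Ch^{2r}\|w\|_{H^r}\|w'\|_{H^r}.$$
In all cases $|E|\le C\|w\|\|w'\|$. Splitting $w$ and $w'$ at frequency $1/h$ and using these four bounds gives (A). ∎

### 5.2 Incompressible elasticity

**Proposition 2.** *The scheme of Section 2.2 is dissipation-dominated with $\beta=0$.*

We compare solution operators, as in [22], and use two standard facts.

First, let $\mathcal T$ and $\mathcal T_h$ map a force to the exact and discrete Stokes velocities. The energy and duality estimates for stable mixed elements [23], with periodic elliptic regularity, give
$$\|(\mathcal T-\mathcal T_h)v\|_{H^{1-l'}}\le Ch^{1+l+l'}\|v\|_{H^l},\qquad l,l'\in\{0,r-1\}.\tag{19}$$
Second, $R$ is the $(r-1,r)$ Padé approximant of the exponential [24]. Its poles lie in the open right half-plane, $R(\infty)=0$, and for real $y$,
$$1-|R(iy)|^2\ge c\min\{1,y^{2r}\},\qquad|R(iy)-e^{iy}|\le C\min\{1,y^{2r}\}.\tag{20}$$

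*Proof.* We take $\varrho=\mu=1$; other values only change constants. Let $\mathcal G=(hL)^{-1}$ on $X$, extended by zero, and let $\mathcal G_h=(hL_h)^{-1}Q_h$. Both are bounded and skew-adjoint. Put
$$E=(I-\mathcal G)^{-1},\qquad E_h=(I-\mathcal G_h)^{-1},\qquad\mathcal D=\mathcal G-\mathcal G_h.$$
By the spectral theorem, $|w|_1^2\simeq\|E^rw\|^2+h\|w\|^2$.

For $w=(u,v)$ and $w'=(u',v')$,
$$h\langle\mathcal Dw,w'\rangle=(\nabla u,\nabla(\mathcal T-\mathcal T_h)v')-(\nabla(\mathcal T-\mathcal T_h)v,\nabla u').$$
Split both arguments at frequency $1/h$ and apply (19). This gives
$$|\langle\mathcal Dw,w'\rangle|\le C\|E^{r-1}w\|\|E^{r-1}w'\|,\qquad\text{hence}\qquad\|\mathcal Dw\|\le C\|E^{r-1}w\|.\tag{21}$$

Since $E=E_h+E\mathcal DE_h$, we obtain $\|E^lw\|\le C\|E^{l-1}E_hw\|$ for $1\le l\le r$. Iterating gives $\|E^rw\|\le C\|E_h^rw\|$. With $\varphi(z)=R(1/z)$, we have $\Phi=\varphi(\mathcal G_h)$. By (20),
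$$\|w\|^2-\|\Phi w\|^2\ge c\|E_h^rw\|^2\ge c\|E^rw\|^2.\tag{22}$$
Thus $\Phi$ is a contraction. Inequality (22) is (D) with $\beta=0$ when the summand $h$ is omitted from $\Lambda$, and this is the only sense in which $\beta=0$ is asserted. With $\Lambda$ as defined in Section 2.2, adding $ah\|w\|^2$ to both sides gives (D) with $\beta=a$, which is all that Theorems 1 and 2 use.

For (A), the operator $\varphi(\mathcal G)-U(h,0)$ is a function of $\mathcal G$. By (20), its sesquilinear form is bounded by $C\|E^rw\|\|E^rw'\|$.

It remains to bound $\varphi(\mathcal G_h)-\varphi(\mathcal G)$. By Cauchy's formula, it is enough to compare $\mathcal R_h=(\mathcal G_h-p)^{-1}$ with $\mathcal R=(\mathcal G-p)^{-1}$, for $p$ on a fixed contour in the right half-plane enclosing the poles of $\varphi$. We have
$$\mathcal R_h-\mathcal R=\mathcal R\mathcal D\mathcal R+\mathcal R\mathcal D\mathcal R_h\mathcal D\mathcal R.$$
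Here $\|\mathcal R_h\|\le C$, $\mathcal D^*=-\mathcal D$ and
$$\|E^{r-1}\mathcal Rw\|+\|E^{r-1}\mathcal R^*w\|\le C\|E^rw\|.$$
By (21), the form of $\mathcal R_h-\mathcal R$ is bounded by $C\|E^rw\|\|E^rw'\|$. ∎

**Remark 3.** For this problem, omit the summand $h$ from $\Lambda$ and use (9). The operator $\Lambda$ remains positive definite on mean-zero fields. In Section 4, the bound $\Lambda\ge hI$ served only to absorb perturbations that are now zero. Theorem 1 therefore holds without the factor $e^{CT}$.

## 6 Solving the coarse problem in parallel

For constant principal coefficients and for the elasticity problem, (9) is a Fourier multiplier. For variable coefficients in (2), we replace it by a computable admissible operator, under the following assumption.

**(S)** There are finitely many real functions $\lambda_\nu(t,x,\xi)$ and matrices $\Pi_\nu(t,x,\xi)$, smooth for $\xi\ne0$ and positively homogeneous in $\xi$ of degrees one and zero, such that
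$$A\Pi_\nu=\lambda_\nu\Pi_\nu,\qquad\sum_\nu\Pi_\nu=I.$$

This holds when the eigenvalues of $A$ have constant multiplicities. Examples are advection, acoustics, isotropic elasticity and the isotropic Maxwell equations.

### 6.1 A wave-packet approximation of the flow

Let $\sigma$ range over the powers of two with $\sigma\ge2\sqrt d$. For a Schwartz function $\phi$, let $M_{y,\eta}\phi$ be the periodization of
$$\sigma^{d/2}e^{i\sigma^2\eta\cdot(x-y)}\phi(\sigma(x-y)).$$
Its Fourier coefficient at $\xi$ is
$$(2\pi)^{-d}\sigma^{-d/2}e^{-iy\cdot\xi}\,\hat\phi(\xi/\sigma-\sigma\eta).\tag{23}$$
Choose a real Gevrey-2 function $\chi$, supported in $(-1,1)^d$, with $\sum_{l\in\mathbb Z^d}\chi(\zeta-l)^2=1$. Define $\hat\phi_0=\pi^{d/2}\chi$. Then $|\phi_0(z)|+|\nabla\phi_0(z)|\le Ce^{-c|z|^{1/2}}$. Let
$$\Gamma_\sigma=\{(y,\eta):\ y\in(\pi/\sigma)\mathbb Z^d/2\pi\mathbb Z^d,\ \ \eta\in\sigma^{-1}\mathbb Z^d,\ \ \tfrac12\le|\eta|\le5\}.$$
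Write $w=w_{\rm low}+\sum_\sigma w_\sigma$, where $w_\sigma$ contains the frequencies $\sigma^2\le|\xi|<4\sigma^2$. Discrete orthogonality in $y$ and (23) give
$$w_\sigma=\sum_{\gamma\in\Gamma_\sigma}(M_\gamma\phi_0)c_\gamma,\qquad c_\gamma=\int w_\sigma\overline{M_\gamma\phi_0},\qquad\sum_\gamma|c_\gamma|^2=\|w_\sigma\|^2.\tag{24}$$

For each $\nu$, let $(y(t),\eta(t))$ solve
$$\dot y=\partial_\xi\lambda_\nu(t,y,\eta),\qquad\dot\eta=-\partial_x\lambda_\nu(t,y,\eta),\qquad(y(0),\eta(0))=\gamma.$$
For a symbol $p$, write $p^{(0)}=p(t,y,\eta)$ and $p^{(1)}=\partial_xp\cdot z+\partial_\xi p\cdot D_z$, with derivatives evaluated on this ray. Define
$$S(t)w=w_{\rm low}+\sum_{\sigma,\nu}\sum_{\gamma\in\Gamma_\sigma}M_{y(t),\eta(t)}\big[(\Pi_\nu^{(0)}+\sigma^{-1}\Pi_\nu^{(1)})\phi_0\big]c_\gamma.$$

**Lemma 3.** *Assume (S). Then $S(0)=I$ and, for every real $s$ and $0\le t\le t'\le\min\{1,T\}$,*
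$$\|S(t')-U(t',t)S(t)\|_{H^s\to H^s}\le C_s(t'-t).$$

*Proof.* The identity $S(0)=I$ follows from (24), $\sum_\nu\Pi_\nu^{(0)}=I$ and $\sum_\nu\Pi_\nu^{(1)}=0$.

We next bound sums of packets. Suppose the points $(y_\gamma,\eta_\gamma)$ are $c/\sigma$-separated, $c\le|\eta_\gamma|\le C$, and the profiles $\phi_\gamma$ lie in a bounded subset of Schwartz space. Then
$$\Big\|\sum_\gamma(M_{y_\gamma,\eta_\gamma}\phi_\gamma)c_\gamma\Big\|_{H^s}\le C_s\sigma^{2s}\Big(\sum_\gamma|c_\gamma|^2\Big)^{1/2}.\tag{25}$$
Indeed, for every $N$ the Gram entries are bounded by
$$C_N\big(1+\sigma\operatorname{dist}(y_\gamma,y_{\gamma'})+\sigma|\eta_\gamma-\eta_{\gamma'}|\big)^{-N},$$
so Schur's test proves the case $s=0$. Applying $\sigma^{-2s}\langle D\rangle^s$ multiplies $\hat\phi_\gamma(\zeta)$ by $\sigma^{-2s}\langle\sigma^2\eta_\gamma+\sigma\zeta\rangle^s$. This preserves boundedness in Schwartz space, uniformly in $\sigma$, and gives the general case.

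The ray flow satisfies $|\dot\eta|\le C|\eta|$ and is bi-Lipschitz on compact sets. Thus (25) applies to the transported points, for each $\nu$ and $t$.

Let $\mathcal P_U$ be the differential operator whose flow is $U$. Taylor expansion and Euler's identity $\eta\cdot\partial_\xi\lambda_\nu=\lambda_\nu$ give
$$\mathcal P_UM_{y,\eta}\phi=M_{y,\eta}\big[i\sigma^2(A-\lambda_\nu)^{(0)}\phi+i\sigma(A-\lambda_\nu)^{(1)}\phi+\partial_t\phi+R_\sigma\phi\big].$$
The operators $R_\sigma$ are uniformly continuous on Schwartz space. Substitute $\phi=(\Pi_\nu^{(0)}+\sigma^{-1}\Pi_\nu^{(1)})\phi_0$. The term of order $\sigma^2$ vanishes because $(A-\lambda_\nu)\Pi_\nu=0$. Differentiating that identity gives
$$(A-\lambda_\nu)^{(0)}\Pi_\nu^{(1)}+(A-\lambda_\nu)^{(1)}\Pi_\nu^{(0)}=0,$$
so the term of order $\sigma$ vanishes too. The remaining profiles are bounded in Schwartz space.

By (24) and (25), $f_\sigma=\mathcal P_US(t)w_\sigma$ satisfies $\|f_\sigma\|_{H^{s}}\le C_s\sigma^{2s}\|w_\sigma\|$ for every $s$. For $\sigma\le\sigma'$, therefore,
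$$|\langle f_\sigma,f_{\sigma'}\rangle_{H^s}|\le\|f_\sigma\|_{H^{s+1}}\|f_{\sigma'}\|_{H^{s-1}}\le C(\sigma/\sigma')^2\|w_\sigma\|_{H^s}\|w_{\sigma'}\|_{H^s}.$$
The part $w_{\rm low}$ has boundedly many frequencies. Summing gives $\|\mathcal P_US(t)w\|_{H^s}\le C_s\|w\|_{H^s}$, and Duhamel's formula completes the proof. ∎

The local error in Lemma 3 is only $O(t'-t)$. Thus $S$ need not be a consistent time integrator, which Definition 1 does not require.

### 6.2 A moving coarse space

Use Lemma 3 with $s=0,\pm r$. There is $t_0\in(0,1]$ such that, for $t\le t_0$, both $S(t)^*S(t)-I$ and $U(0,t)S(t)-I$ have norm at most $1/2$ on $L^2$ and on $H^r$.

Let $P$ be the Fourier projection onto $\{\kappa\Lambda_m<1\}$, so that $F=P(I-\kappa\Lambda_m)$. Define
$$G(t)=I+P(S(t)^*S(t)-I)P,\qquad J(t)=S(t)PG(t)^{-1/2}.$$
Then $J^*J=P$, and $JJ^*$ is the orthogonal projection onto the range of $SP$.

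For $\tau\le t_0$, group the coarse intervals into windows of $\lfloor t_0/\tau\rfloor$ intervals, the last possibly shorter. Restart the construction at the beginning of each window. With $J_j$ and $J_{j+1}$ taken from the window containing $(T_j,T_{j+1})$, set
$$\Psi_j=J_{j+1}FJ_j^*.\tag{26}$$

**Lemma 4.** *Under (S), the operators (26) are $(c\kappa,C\kappa)$-admissible for all $\kappa\ge1$. The constants depend only on the differential equation and $r$.*

*Proof.* The binomial series bounds $G^{-1/2}$ on $L^2$ and $H^r$. By (3), the operators $J$, $J^*$ and $S^{-1}$ are bounded in $|\cdot|_m$, independently of $\kappa$.

Lemma 3 gives $\|G(t+\tau)-G(t)\|\le C\tau$, and the series gives the same estimate for $G^{-1/2}$. Hence $\|J_{j+1}-U_jJ_j\|\le C\tau$. With $F_j=J_jFJ_j^*$, it follows that $\|\Psi_j-U_jF_j\|\le C\tau$.

Dropping the index,
$$W=I-JJ^*+\kappa J\Lambda_mJ^*,\qquad W^{-1}=I-JJ^*+\kappa^{-1}J\Lambda_m^{-1}J^*.$$
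The bound $\|\Lambda_m^{1/2}J\Lambda_m^{-1/2}\|\le C$ gives $J\Lambda_m^{-1}J^*\le C\Lambda_m^{-1}$. This proves the required estimate for $W^{-1}$. Finally, $|J^*w|_m\le C|w|_m$ and
$$\|(I-JJ^*)w\|\le\|S(I-P)S^{-1}w\|\le C\kappa^{1/2}|S^{-1}w|_m\le C\kappa^{1/2}|w|_m.$$
Therefore $W\le C\kappa\Lambda_m$. ∎

### 6.3 Work and parallel depth

We count real arithmetic operations. Rounding, elementary functions, and evaluations of $\lambda_\nu$, $\Pi_\nu$ and their first derivatives have unit cost. We write *polylog* for a fixed power of $\log(1/h)$.

A *fine step* is one application of $\Phi_n$, including its spatial solves. For elasticity, the projection $Q_h$ adds two stationary saddle-point solves to the first step of each coarse interval.

**Theorem 2.** *Fix $T$, $r$ and $M\ge1$. Consider one of the following periodic problems from Section 2:*

1. *the DG method with (4), where the $A_i$ are constant or satisfy (S);*
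2. *a constant-coefficient difference scheme satisfying (5);*
3. *the Taylor–Hood/Radau discretization of incompressible elasticity.*

*There are a constant $\kappa$ and a polylog coarsening factor $m$ with the following property. For small $h$ and $h^M\le\varepsilon\le1/2$, MGRIT with (9) or (26) computes, in $O(\log(1/\varepsilon))$ iterations, an approximate solution of (6) with*
$$\max_n\|\tilde u_n-u_n\|\le\varepsilon\sum_n\|g_n\|.$$
*The total work is $O(N_t\log(1/\varepsilon))$ fine steps and $O(N_th^{-d})$ other operations, including the construction of the coarse operators. Every dependency chain contains polylog many fine steps and other operations.*

*Proof.* Section 5 verifies (D) and (A). Use (9) when it is a Fourier multiplier, and (26) otherwise. For a large fixed $\kappa$, Lemma 4 and Theorem 1 give the iteration count from the zero initial guess. A final F-relaxation extends the error bound to all time points.

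Each iteration takes $N_t$ fine steps, in independent chains of length $m$. It then solves
$$v_{j+1}=\Psi_jv_j+\mathbf r_{j+1},\qquad v_0=0,$$
where $v_j=u_j^{k+1}-u_j^k$ and $\mathbf r_j$ is the C-point residual. For a Fourier multiplier, this is a recurrence of fixed size for each frequency. For (26), put $c_j=J_j^*v_j$. Within a window,
$$c_{j+1}=Fc_j+J_{j+1}^*\mathbf r_{j+1},\qquad\Psi_jv_j=J_{j+1}Fc_j.\tag{27}$$
Again the recurrence decouples by frequency. Parallel prefix computation [25] solves these recurrences with $O(N_Th^{-d})$ work and $O(\log N_T)$ depth. The boundedly many windows are processed in sequence.

Each $\Psi_jv_j$ is a trigonometric polynomial of degree $O(1/h)$, and it depends only on Fourier coefficients of that degree. By (7), each iterate can be stored as a discrete function plus such a polynomial. The Appendix shows that the transfers between these two representations, and all applications of $J_j$ and $J_j^*$, need $N_Th^{-d}\,\mathrm{polylog}$ work per iteration and polylog depth. This holds for any prescribed operator accuracy $h^{M'}$ and includes set-up.

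These approximations perturb each iterate by at most $h^{M'-C}$ times the size of the data and the previous iterate. By (15) and induction, the iterates and their two stored parts remain $O(\sum_n\|g_n\|)$. The accumulated perturbation is then at most $Ch^{M'-C}\sum_n\|g_n\|$. A sufficiently large fixed $M'$ makes it negligible.

There are $O(\log(1/h))$ iterations, so the work outside the fine steps is $(N_t/m)h^{-d}\,\mathrm{polylog}$. The exponent of this polylog factor does not depend on $m$. Choose $m$ to be a larger power of $\log(1/h)$. ∎

**Remark 4.** Within a window, $\Psi_{j+l-1}\cdots\Psi_j=J_{j+l}F^lJ_j^*$. The ideal operators on all further time grids thus have the same form and cost as (26). The prefix computation in (27) can be viewed as an exact MGRIT V-cycle on those grids.

## 7 Conclusions

When a scheme's error is dominated by its dissipation, the smooth modes identified in [6] can be corrected without knowing its truncation error. It suffices to transport them with the flow and damp them somewhat more strongly than the fine scheme does. This gives uniform convergence for a whole class of discretizations with one coarse operator. For the periodic problems of Theorem 2, it also gives linear work and polylogarithmic depth.

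The results are asymptotic. The bound on $\rho$ may be close to one, the polylogarithmic factors have not been optimized, and no numerical experiments are reported. Where the truncation error is known, matching it can give a much smaller convergence factor.

Conservative and dispersion-dominated schemes are not covered. Remark 2 shows that, in the sense of scalar LFA, they cannot share a coarse operator with the schemes considered here. Reflecting boundaries, strongly graded meshes, nonsmooth coefficients and variable symbols that violate (S) remain open for the complexity result.

## Appendix: Cost of the transforms

We use the nonuniform fast Fourier transform [26]. For $n$ nodes $x_l$ and a cube of $n'$ integer frequencies, the sums $\sum_lc_le^{-ix_l\cdot\xi}$ and their adjoints can be evaluated to accuracy $h^{M'}$ with $(n+n')\,\mathrm{polylog}$ work, provided $n,n'\le h^{-C}$. The method rounds the nodes to a uniform grid, expands in the offsets and applies ordinary FFTs. With parallel sorting and summation, its depth is polylog.

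*Transfers.* On an element, each $e^{i\xi\cdot x}$ with $|\xi|\le C/h$ is within $h^{M'}$ of a polynomial of degree $O(\log(1/h))$. Quadrature with polylog many nodes per element therefore suffices. It reduces the Fourier coefficients of a finite element function to a nonuniform transform. The load vector of a trigonometric polynomial is given by the adjoint operation. Each costs $h^{-d}\,\mathrm{polylog}$. For finite differences, an ordinary FFT suffices.

*Rays.* Only scales with $\sigma^2\le1/h$ occur in $S(t)P$, so there are $O(h^{-d})$ rays. Their vector fields are smooth on a fixed compact set, uniformly in $\sigma$. Since $\tau\le h^{1/2}$ for small $h$, Gauss collocation of sufficiently high fixed order on the coarse intervals has error $O(h^{M'})$.

We solve the collocation equations by Picard iteration over a whole window. Its Lipschitz constant is at most $Ct_0+O(\tau)$, which is below $1/2$ after decreasing $t_0$. Each of the $O(\log(1/h))$ sweeps is a prefix sum. All rays thus cost $N_Th^{-d}\,\mathrm{polylog}$ work and polylog depth.

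*Packet sums.* At scale $\sigma$, divide the frequencies into cubes of side $\sigma$. Every profile $\phi$ in $S(t)$ has $\hat\phi$ supported in $(-1,1)^d$, so each packet meets at most $3^d$ cubes. On these cubes, the argument $\zeta$ of $\hat\phi$ in (23) satisfies $|\zeta|_\infty\le2$. There, Poisson summation gives
$$\hat\phi(\zeta)=\sum_{l\in\mathbb Z^d}\phi(l)e^{-il\cdot\zeta}.$$
By the decay of $\phi_0$, it suffices to keep $|l|\le C\log^2(1/h)$. The required values of $\phi_0$ and $\nabla\phi_0$ are obtained from $\chi$ by the trapezoidal rule with polylog many nodes.

The sum on each cube is now a nonuniform transform with nodes $y_\gamma(t)+l/\sigma$. At scale $\sigma$ there are $O(\sigma^{2d})$ packets and frequencies in total. The coefficients in (24) are computed by the adjoint of this procedure at $t=0$. Summing over scales, $S(t)P$ and $PS(t)^*$ cost $h^{-d}\,\mathrm{polylog}$ work and polylog depth.

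Finally, $O(\log(1/h))$ terms of the binomial series suffice for $G(t)^{-1/2}$. The same bounds therefore hold for $J(t)$ and $J(t)^*$.
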